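# How Fast Do Selfish Agents Build a Small World Under Degree Prices?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the 2-local degree price add-only game of Chauhan et al. [SAGT'17], agents buy permanent edges to friends of friends and pay according to the degree of the target. One particular process started on a path is known to produce a cheap network of constant diameter quickly. We ask whether this can be expected from *every* connected initial network if each agent gets one turn per round.

The answer depends on how agents use their turns. Call a turn thorough if afterwards none of the edges which the agent could buy at the start of the round is still worth buying. Best responses are thorough, and so is a simple greedy rule. We prove that thorough agents reach diameter at most 10 within $O(\log n)$ rounds, for every activation order, and that the resulting equilibrium costs $O(\log^{3/2} n)$ times as much as the best reachable network. Both asymptotic bounds are tight for thorough improving moves. In contrast, if agents buy only their best single edge, then an activation order which changes between rounds can keep the diameter polynomial for $\Omega(n^{1/5})$ rounds and force a cost ratio of $\Omega(n^{1/5})$.

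## 1 Introduction

Social networks have small diameter, and they grow largely by triadic closure, that is, by new links between people with a common friend. If links were free, then closing all triangles would halve all distances in every round. Selfish agents close only those triangles which pay off, so it is not clear that they create a small world quickly.

The degree price add-only game of Chauhan, Lenzner, Melnichenko and Molitor [4] is a natural setting for this question. There, a link to a popular node is expensive and links are never removed. Thus every purchase makes some later shortcuts less attractive and some earlier purchases more costly. Chauhan et al. show that a bad sequence of improving moves on a path loses a factor of $\Theta(n)$ in social cost. They also show that the loss is $O(\log n)$, and the diameter becomes constant, if the agents of the path move round-robin from left to right and each buys her best single edge.

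Is this good behavior a property of the path, or does a fair share of turns suffice on every network? We show that it does not suffice for best single edges. It does suffice, with a polylogarithmic loss, for agents who exhaust their local opportunities.

### 1.1 Model and Notation

We consider the *2-local degree price add-only game* (deg2AOG) [4]. The $n$ agents are the nodes of a connected undirected network $G$, and every edge is owned by one of its endpoints. If $u$ owns the edges to the nodes in $S_u$, then

$$cost_u(G)=\sum_{v\in S_u}(\deg(v)-1)+\sum_{w}d(u,w).$$

The two sums are her *edge cost* and her *distance cost*. The social cost $cost(G)$ is the total cost of all agents.

An *option* of $u$ is a node at distance exactly two from $u$. In a *move*, $u$ buys edges to a set $X$ of options. This raises her edge cost by the *payment* $\sum_{c\in X}\deg(c)$, with degrees taken before the move. The *shadow* of an option $c$ is

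$$Sh(u,c)=\{w : d(u,w)=d(c,w)+2\}.$$

The move brings every node of $\bigcup_{c\in X}Sh(u,c)$ one step closer to $u$ and changes no other distance from $u$. The *net gain* of $c$ is $|Sh(u,c)|-\deg(c)$, and $c$ is *profitable* if this is positive. A network is an *equilibrium* if no agent has an improving move. By the above, this holds if and only if no agent has a profitable option.

A *fair run* starts from a connected network $G_0$ and consists of rounds. In every round each agent has exactly one turn, in which she makes a strictly improving move or passes. The order is arbitrary and may change between rounds. We study two kinds of turns.

- In a *best single edge* turn, the agent buys one edge to an option of maximum net gain. She passes if no option is profitable.
- A turn is *thorough* if directly afterwards no node which was an option of the agent at the start of the round is a profitable option for her. A run is thorough if all its turns are.

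A best response is thorough, since otherwise one more edge would improve it. Best responses are NP-hard to compute [4], but a thorough turn is easy to find: add profitable nodes from the start-of-round options one at a time until none is left. For both kinds of turns, a round without purchases occurs only at an equilibrium.

As in [4], $Best(G_0)$ is a network of minimum social cost among those reachable from $G_0$ by improving moves, and $\rho(G,G_0)=cost(G)/cost(Best(G_0))$. Note that along a run, degrees and edge costs never decrease and distances never increase.

### 1.2 Related Work

The deg2AOG descends from the Network Creation Game of Fabrikant et al. [7], whose dynamics need not converge [12]. Local moves in that game were studied by Cord-Landwehr and Lenzner [6]. In a bilateral model with distance-dependent prices, Bilò et al. [2] bound the diameter of equilibria and observe the emergence of small worlds in simulations.

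The closest work is [4]. Besides the results for the path, it proves $\rho\in O(n)$ for all initial networks and a diameter bound of $O(\sqrt n)$ for equilibria of the deg2AOG. We know of no better guarantee for general initial networks.

The quality of a state after few rounds has been investigated for potential games by Christodoulou et al. [5]. For linear congestion games, Fanelli et al. [8, 9] give tight bounds and analyze the role of fairness. Feldman et al. [10] compare activation rules against the best reachable equilibrium.

Triadic closure without incentives appears in the gossip processes of Haeupler et al. [11] and in parallel connectivity algorithms. Our proof of Theorem 1 borrows an idea from the analysis of Behnezhad et al. [1], which was refined by Liu et al. [13]: maintain a path whose nodes either get bypassed or increase their level, and amortize the two events. In those algorithms the levels are budgets chosen by the designer. Here they are degrees, and we must show that selfish behavior makes them grow.

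### 1.3 Our Contribution

We give bounds for the dynamics of the deg2AOG which hold for all initial networks. Every thorough fair run reaches diameter at most 10 in $O(\log n)$ rounds (Theorem 1). The reason is that a short path can only remain a shortest path if the degrees along it grow exponentially.

Every thorough fair run ends in an equilibrium with $\rho\in O(\log^{3/2}n)$ (Theorem 2). A factor of $\log n$ comes from the number of rounds. A further factor of $\sqrt{\log n}$ arises because a popular agent who buys edges raises the cost of everyone who has already linked to her. Both bounds are tight, even on trees and for a fixed order (Theorem 3). The run in this lower bound uses thorough improving moves which are not best responses. Similar upper bounds hold for uniformly random activation (Corollary 1).

Finally, we show that the guarantee of [4] for best single edges does not extend to all networks and fair orders. With an order that changes between rounds, the diameter can still be $\Omega(n^{1/5})$ after $\Omega(n^{1/5})$ rounds, and the outcome can have $\rho\in\Omega(n^{1/5})$ (Theorem 4). This holds for every tie-breaking rule. We have not optimized constants.

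## 2 Thorough Dynamics

### 2.1 Bounding the Diameter

We first show that a surviving shortest path attracts neighbors. For a path $P$, let $\sigma(P)$ be the sum of the degrees of its nodes.

**Lemma 1.** *Let $P=(v_0,\dots,v_{11})$ be a path which is present at the start of 336 consecutive rounds of a thorough fair run and is a shortest path at their end. Then $\sigma(P)$ grows by a factor of at least $13/12$ during these rounds.*

*Proof.* Let $\sigma$ and $\sigma'$ be the values of $\sigma(P)$ at the start and at the end. The path $P$ is a shortest path throughout. Give each node $w$ the weight $k(w)$, its number of neighbors on $P$ at the start. These neighbors lie among three consecutive nodes of $P$, so $k(w)\le3$. The total weight is $\sigma$.

Fix $w$ with $k(w)\ge1$ and one of these neighbors $v_j$, taking the middle one if $k(w)=3$. At all times, $f(i)=d(v_i,w)$ satisfies

$$|i-j|-1\le f(i)\le |i-j|+1 .$$

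Hence each of the twelve values $f(i)$ changes at most twice. Call $w$ *quiet* in a round if none of them changes. Since $w$ is quiet in all but at most 24 rounds, there is a round in which the quiet nodes have total weight at least $\frac{13}{14}\sigma$. We fix this round.

For a quiet node $w$, call $i\in\{0,\dots,9\}$ *steep* if $|f(i)-f(i+2)|=2$. We claim that there are at least $\frac73k(w)$ steep indices. Direct the eleven edges of $P$ away from $v_j$. The total increase of $f$ along them is $f(0)+f(11)-2\ge9$, so $f$ fails to increase along at most two edges. Each of these edges spoils at most two indices, and the only other index which may fail to be steep is $j-1$. This leaves at least five steep indices, which suffices for $k(w)\le2$. If $k(w)=3$, then the two exceptional edges are those at $v_j$. In this case only $j-2$, $j-1$ and $j$ can fail, and seven indices are steep.

If $i$ is steep for $w$, then $w$ lies in $Sh(v_i,v_{i+2})$ during the whole round, or it lies in $Sh(v_{i+2},v_i)$ during the whole round. Directly after the thorough turn of $v_i$ we have $|Sh(v_i,v_{i+2})|\le\deg(v_{i+2})$, and symmetrically for $v_{i+2}$. Summing these twenty inequalities gives

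$$\frac73\cdot\frac{13}{14}\,\sigma\le2\sigma'. \qquad\square$$

Let $K=49\cdot336$. Since $(13/12)^{49}>48$, Lemma 1 has the following consequence.

> $(*)$ If $P$ remains a shortest path for $K$ rounds, then at their end some node of $P$ has at least four times the degree which $v_0$ had at their start.

Moreover, $P$ cannot remain a shortest path for more than $O(\log n)$ rounds, as $\sigma(P)\le12n$. Applying this separately for each constant-factor reduction of the diameter would give $O(\log^2n)$ rounds. We save a logarithmic factor by keeping track of the high degree nodes.

**Theorem 1.** *There is a constant $C$ such that every thorough fair run on $n$ agents has diameter at most 10 after $C\log n$ rounds.*

*Proof.* Fix two nodes $a$ and $b$. A *chain* is a sequence $a=x_0,x_1,\dots,x_m=b$ in which consecutive nodes have distance at most 22. Repetitions are allowed. Its *weight* is $\sum_{0<i<m}1/\deg(x_i)$. A shortest path in $G_0$ is a chain of weight less than $n$. As the run proceeds, a chain remains a chain and its weight does not increase.

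A *phase* consists of 45 *stretches* of $K$ rounds each. Let $x,y,z$ be consecutive nodes of a chain at the start of a phase. The non-increasing integer $d(x,y)+d(y,z)$ is at most 44, so it is constant during some stretch. At the start of this stretch, fix shortest paths from $y$ to $x$ and from $y$ to $z$. They remain shortest paths until the stretch ends.

If the path to $x$ has at least eleven edges, we apply $(*)$ to its first eleven edges. This gives a node $x'$ on it with $d(x',y)\le11$, whose degree is at least four times the degree of $y$ at the start of the phase. Otherwise we set $x'=x$. We define $z'$ in the same way.

Consecutive nodes of $x,x',z',z$ have distance at most 22. Thus we may replace $y$ in the chain by those of $x',z'$ which were obtained from $(*)$. The zero, one or two new nodes contribute at most half of what $y$ contributed.

We make this replacement at all odd or at all even inner positions, whichever carry more weight. So every phase multiplies the weight by at most $3/4$. After $\lceil\log_{4/3}n^2\rceil$ phases the weight is below $1/n$. Then the chain has no inner node, and $d(a,b)\le22$.

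Finally, as long as $d(a,b)\ge11$, the first eleven edges of a shortest $a$–$b$ path cease to be a shortest path within $O(\log n)$ rounds. Each time this happens, $d(a,b)$ decreases. Hence $O(\log n)$ further rounds give $d(a,b)\le10$. $\square$

**Remark 1.** Passing is thorough at an equilibrium. So Theorem 1 also shows that equilibria of the deg2AOG have diameter at most 10.

### 2.2 Bounding the Social Cost

Payments do not account for the whole edge cost, since an edge keeps getting more expensive after it is bought. The next lemma bounds this effect.

**Lemma 2.** *Let $E_0$ be the total edge cost of $G_0$ and let $\lambda\ge1$. If the payments of every agent in a sequence of moves sum to at most $\lambda n$, then the final total edge cost is in $O\big(\lambda\sqrt{\log n}\,(E_0+n^2)\big)$.*

*Proof.* Let $o(v)$ be the number of edges bought by $v$ and $i(v)$ the number of edges bought towards $v$. Let $\deg_0(v)$ be the degree of $v$ in $G_0$, and let $i_0(v)$ count the edges of $G_0$ at $v$ which $v$ does not own. We write $\|\cdot\|$ for the Euclidean norm.

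Let $u_{v,k}$ be the $k$-th agent who buys an edge towards $v$. She pays at least $\deg_0(v)+k-1\ge k$ for it. All payments together are at most $\lambda n^2$, so

$$\sum_v i(v)\deg_0(v)\le\lambda n^2\qquad\text{and}\qquad\|i\|^2\le2\lambda n^2 .$$

Every agent $u$ occurs exactly $o(u)$ times among the $u_{v,k}$, and the corresponding values of $k$ sum to at most $\lambda n$. By the Cauchy–Schwarz inequality,

$$\|o\|^2=\sum_{v,k}o(u_{v,k})\le\Big(\sum_{v,k}\frac1k\Big)^{1/2}\Big(\sum_{v,k}k\,o(u_{v,k})^2\Big)^{1/2}\le\sqrt{n(1+\ln n)}\,\sqrt{\lambda n}\;\|o\| .$$

Hence $\|o\|^2\le\lambda n^2(1+\ln n)$. We also have $\|i_0\|^2\le\sum_v i_0(v)\deg_0(v)\le E_0+n^2$. The final edge cost is

$$\sum_v\big(i_0(v)+i(v)\big)\big(\deg_0(v)-1+i(v)+o(v)\big)\le E_0+\lambda n^2+\big(\|i_0\|+\|i\|\big)\big(\|i\|+\|o\|\big),$$

and the claim follows. $\square$

**Theorem 2.** *In every thorough fair run, each network $G$ from round $C\log n$ on satisfies $\rho(G,G_0)\in O(\log^{3/2}n)$. In particular, this holds for the final equilibrium.*

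*Proof.* The payment for an improving move is smaller than the decrease in the agent's distance cost, which is less than $n$. So each agent pays $O(n\log n)$ in the first $C\log n$ rounds. After that her distance cost is at most $10n$ by Theorem 1, and this bounds the sum of all her later payments.

Lemma 2 now gives $cost(G)\in O\big(\log^{3/2}n\cdot(E_0+n^2)\big)$. Since edge costs never decrease, $cost(Best(G_0))\ge E_0+n(n-1)$. $\square$

The same proofs cover random activation.

**Corollary 1.** *Suppose that in each step a uniformly random agent plays a best response. With probability at least $1-1/n$, the diameter is at most 22 after $O(n\log n)$ steps, and all later networks $G$ have $\rho(G,G_0)\in O(\log^{3/2}n)$.*

*Proof.* We use blocks of $\gamma n$ steps in place of rounds, for a large constant $\gamma$. Lemma 1 only needs that every node of $P$ is activated in each block.

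Consider an inner node $y$ of a chain, and fix its two shortest paths at the start of every stretch of a phase. In each stretch they contain at most 45 nodes. The probability that one of these nodes misses a block of its stretch is at most $45^2Ke^{-\gamma}\le1/2$. So $y$ can be replaced with probability at least $1/2$, and each phase multiplies the expected weight by at most $7/8$.

After $O(\log n)$ phases the expected weight is at most $n^{-4}$. By Markov's inequality and a union bound over all pairs, the diameter is then at most 22 with probability at least $1-1/(2n)$. By a Chernoff bound, with probability at least $1-1/(2n)$ every agent has had $O(\log n)$ turns so far. We conclude as in Theorem 2. $\square$

### 2.3 Matching Lower Bounds

**Theorem 3.** *For infinitely many $n$ there are a tree $G_0$ and a thorough fair run, with the same order in every round, such that the diameter is at least $n^{2/3}$ after $\Omega(\log n)$ rounds and the final equilibrium $G$ has $\rho(G,G_0)\in\Omega(\log^{3/2}n)$.*

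*Proof.* Let $r\ge4$ be a power of 4, and set $\mu=2^{6r}$, $s=2^{2r}$ and $\ell=20\mu$. The tree $G_0$ is a path $p_1,\dots,p_\ell$ with the following *leaves* attached to $p_1$:

- $\mu$ *fans*;
- a group $U_k$ of $4^k$ leaves for every $r<k\le2r$;
- $r$ *pools* of $\mu/r$ leaves each.

There are at most $3\mu$ leaves, so $n\le23\mu$ and $r\in\Theta(\log n)$. Leaves have *index* 0 and $p_i$ has index $i$. The order is: fans, $U_{r+1},\dots,U_{2r}$, pools, $p_1,\dots,p_\ell$.

Let $\ell_t=\ell-2ts^2$, which is at least $19\mu$ for $t\le2r$. After round $t\le2r$ the following will hold, as it does for $t=0$.

- (a) The indices of adjacent nodes differ by at most $2^t$.
- (b) $p_i$ and $p_j$ are adjacent whenever $i<j\le\min\{i+2^t,\ell_t\}$.
- (c) The path neighbors of every leaf are exactly $p_1,p_2,p_4,\dots,p_{2^t}$.

Consider round $t$ and let $h=2^{t-1}$. Every leaf buys $p_{2h}$ and some *extra* edges to other leaves, which we specify below and for which she pays at most $3\mu$. Every $p_i$ with $i\le\ell_t$ buys all $p_j$ with $i+h<j\le i+2h$. The remaining path nodes use the greedy thorough rule of Section 1.1. All nodes bought were options at the start of the round, and (a)–(c) are preserved.

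*The prescribed moves are improving.* Let $u$ have index $i\le\ell_t$. Edges bought before her turn in this round end at indices at most $i+2h$, and those incident to $u$ lead to indices at most $i$. By (a), a path of $q$ edges from $u$ therefore reaches index at most $i+qh$ before her move.

By (b), her edge to $p_{i+2h}$ thus brings her closer to every $p_j$ with $i+2h\le j\le\ell_{t-1}$. She gains more than $\ell_{t-1}-i-s\ge s^2$, and she gains more than $18\mu$ if $i<s$.

A leaf pays at most $4\mu$ for $p_{2h}$, and hence at most $7\mu$ in total. A path node buys $h$ nodes with at most $4h$ path neighbors each. She pays at most $s^2$, plus at most $3\mu$ for the leaves adjacent to $p_{2h}$ if $i<h$.

*The prescribed moves are thorough.* If all neighbors of an option $c$ are within distance two of $u$, then $Sh(u,c)=\{c\}$ and $c$ is not profitable.

The start-of-round options of a leaf have index at most $2h$, and directly after her turn their neighbors have index at most $3h$. She reaches all nodes of index at most $3h$ within two steps via $p_1$, $p_h$ or $p_{2h}$.

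After its turn, a path node $p_i$ with $i\le\ell_t$ is adjacent to all path nodes whose index differs from $i$ by at most $2h$. Its remaining start-of-round options are therefore leaves, and these occur only if $i\le2h$. In that case all neighbors of a leaf are within distance two of $p_i$.

*The extra edges.* The biregular bipartite graphs used here exist because all numbers involved are powers of two.

In round $t\le r$, let $k=r+t$. Each fan buys $2^k$ edges to $U_k$, so that each member of $U_k$ receives $\mu/2^k$ edges. A fan pays at most $2^k(\mu/2^k+2r+1)\le2\mu$ for them.

In round $r+t$, for every $k$, each member of $U_k$ buys $\mu/(\sqrt r\,2^k)$ edges to the $t$-th pool, so that each member of the pool receives $\sqrt r\,2^k$ edges from $U_k$. While $U_k$ moves, the degrees in this pool are at most $2r+1+2\sqrt r\,2^k\le3\sqrt r\,2^k$. So each buyer pays at most $3\mu$.

After $2r$ rounds the diameter is at least $\ell/s\ge n^{2/3}$ by (a). Each member of $U_k$ has bought $\sqrt r\,\mu/2^k$ extra edges. Hence the edge cost of the fans is at least

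$$\sum_{k=r+1}^{2r}4^k\cdot\frac{\mu}{2^k}\cdot\frac{\sqrt r\,\mu}{2^k}=r^{3/2}\mu^2\in\Omega(n^2\log^{3/2}n).$$

This remains true in every thorough continuation of the run.

On the other hand, starting from $G_0$, agent $p_1$ can buy $p_3,\dots,p_{\ell-2}$ one after another, as in [4]. Each time she pays 2 and gains at least 3. The result has $O(n)$ edges and constant diameter, so $cost(Best(G_0))\in O(n^2)$. $\square$

## 3 Best Single Edge Dynamics

We now show that fairness does not suffice if agents buy one edge per turn.

**Theorem 4.** *For infinitely many $n$ there is a network $G_0$ with the following property. For every tie-breaking rule there is a fair run of best single edge turns, with an order depending on the round, such that the diameter is in $\Omega(n^{1/5})$ after $\Omega(n^{1/5})$ rounds and the final equilibrium $G$ has $\rho(G,G_0)\in\Omega(n^{1/5})$.*

The network consists of many long parallel lanes between two large sets $A$ and $B$. We repeatedly make one lane slightly faster towards $A$. Agents on other lanes then prefer a sideways edge towards the fast lane to a shortcut along their own lane, because the sideways edge also brings them closer to a part of $B$. As a result, the lanes lose only constantly many layers per round.

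### 3.1 The Initial Network

Fix an integer $T\ge1$, and set $F_t=6000t$ and $L=2F_T$. The *lanes* are partitioned into six *classes* $C_x$, with $x\in\mathbb Z_6$. For every $x$ we create the following lanes:

- in $C_{x+1}$, a *connector* $\kappa_x$ and disjoint sets $J_{x,1},\dots,J_{x,T}$ of $L+1$ *targets* each, with union $J_x$;
- in $C_{x+2}$, *drivers* $\delta_{x,1},\dots,\delta_{x,T}$, *stations* $\pi_{x,0},\dots,\pi_{x,T}$, and an *anchor* $a_j$ for every $j\in J_x$.

The *lane graph* $H$ joins $\kappa_x$ to all of $C_x\cup J_x$, each $\delta_{x,t}$ to all of $J_{x,t}$, and each $a_j$ to $j$. The connectors form a 6-cycle. Hence two lanes whose classes have distance $r$ in $\mathbb Z_6$ have distance at most $r+2\le5$ in $H$.

The network $G_0$ contains a *grid node* $(h,y)$ for every lane $h$ and every *layer* $0\le y\le L$. *Vertical* edges join $(h,y)$ and $(h,y+1)$. Every layer contains a copy of $H$, and layer $L$ also contains the edges $\{(\pi_{x,t-1},L),(\pi_{x,t},L)\}$ for $1\le t\le T$. Edges within a layer are *horizontal*. Let $M\in\Theta(T^3)$ be the number of grid nodes.

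For every $j\in J_x$ we add a set $B_j$ of $3M$ nodes, each adjacent to $(a_j,L)$ and $(\pi_{x,0},L)$. We assign these nodes to layer $L+1$ and to class $C_{x+2}$. Let $B$ be the union of all $B_j$ and let $N=M+|B|$. Finally, we attach a set $A$ of $4N$ leaves, in layer $-1$, to the node $(\kappa_0,0)$. Ownership is arbitrary. Note that $n=5N\in\Theta(T^5)$ and $|B|\ge n/10$.

In round $t$, an agent is *upper* if her layer is at least $F_t-1$, and *lower* otherwise. The following purchases in round $t$ are *planned*:

- an upper agent $(h,y)$ with $h\in C_x$ buys $(j,y)$ for some $j\in J_{x,t}$;
- an agent in $B_j$ with $j\in J_x$ buys $(\pi_{x,t},L)$.

An edge is *regular* if it belongs to $G_0$ or is a planned purchase. A path is regular if all its edges are. The network is *clean above $i$* if every edge with an endpoint in a layer greater than $i$ is regular.

Regular edges change the layer by at most one. Along them the class changes only on horizontal edges, and by at most one. The next lemma says that they shorten lane changes only slightly.

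**Lemma 3.** *If a regular path of grid nodes from lane $h$ to lane $h'$ has $k$ horizontal edges, then $d_H(h,h')\le k+1$.*

*Proof.* This is clear if the classes of $h$ and $h'$ have distance less than $k$. Otherwise, after reversing the path if necessary, it visits $C_x,C_{x+1},\dots,C_{x+k}$ in this order. Then each of its horizontal edges is a copy of an edge of $H$ or a planned purchase.

If there is no planned purchase, we are done. Otherwise let the $i$-th horizontal edge be the last planned one. It ends in a lane of $J_{x+i-1}$, which $h$ reaches in $H$ within $i+1$ steps via $\kappa_x,\dots,\kappa_{x+i-1}$. The remaining $k-i$ horizontal edges are copies of edges of $H$. $\square$

### 3.2 Steering Shortest Paths

We can route all shortest paths to $A$ through any given lane, at the expense of constantly many layers.

**Lemma 4.** *Let the network be clean above $i$, where $0\le i<L-485$, and let $g$ be a lane. We can give best single edge turns to distinct agents of lane $g$ in layers between $i+1$ and $i+485$ such that afterwards the network is clean above $i+485$ and the following holds.*

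> *(S) Every shortest path from a node above layer $i+485$ to a node of $A$ starts with a regular path which ends on lane $g$ in a layer at most $i+485$.*

*Property (S) is preserved when regular edges are added.*

*Proof.* For $k=0,1,\dots$ let $i_k=i+1+4k$ and $p_k=(g,i_k)$, and let $\Lambda_k$ be the set of nodes in layer $i_k$. In step $k$ we activate $u=(g,i_k+2)$.

By induction, the network is clean above $i_k$ before step $k$, so all options of $u$ lie in layers $i_k,\dots,i_{k+1}$. In particular, no edge ever jumps over a layer $i_k$. The step is a *success* if $u$ buys $p_k$ or $p_{k+1}$, and we call such an edge a *shortcut*. In a *failure*, she passes or buys an edge which changes the layer by at most one.

Consider the following quantity, measured before step $k$:

$$\xi_k=\sum_{w\in A}\big(d(p_k,w)-d(\Lambda_k,w)\big).$$

Since $H$ has diameter at most 5, we have $0\le\xi_k\le5|A|$. Let $d$ and $d'$ denote distances before and after step $k$. The step does not change the distance between $\Lambda_k$ and a node $w\in A$.

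After a success, $d'(p_{k+1},w)\le d(p_k,w)+3$ and $d'(\Lambda_{k+1},w)\ge d(\Lambda_k,w)+3$. So $\xi_{k+1}\le\xi_k$.

After a failure, $d'(\Lambda_{k+1},w)\ge d(\Lambda_k,w)+4$ and $d'(p_{k+1},w)\le d'(u,w)+2$. The choice of $u$ is at least as good for her as buying $p_k$. That purchase would have cost at most $N$, since $p_k$ has no neighbor in $A$. Her actual choice gains at most $N$ outside $A$. Therefore

$$\sum_{w\in A}d'(u,w)\le\sum_{w\in A}\big(d(p_k,w)+1\big)+2N ,$$

which gives $\xi_{k+1}\le\xi_k-|A|+2N=\xi_k-|A|/2$.

So there are at most ten failures, and eleven consecutive successes occur within 121 steps. We stop at that point. Let these eleven steps span the layers from $y_0$ to $y_1=y_0+44\le i+485$.

Take a shortest path as in (S), and let $v_1$ and $v_0$ be its first nodes in layers $y_1$ and $y_0$. Using lane $g$, we get $d(v_1,v_0)\le5+33+5<44$. Every edge of the path before $v_0$ is regular or one of the eleven shortcuts. So the path must use one of these shortcuts, and its part before the first of them is as required. This argument is unaffected by additional regular edges. $\square$

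### 3.3 The Activation Scheme

Suppose that the network is clean above $F_{t-1}$ at the start of round $t\le T$, which is true for $t=1$. For $x=0,\dots,5$ in turn, we do the following.

1. Apply Lemma 4 to the lane $\delta_{x,t}$.
2. Activate the upper agents on the lanes of $C_x$, by decreasing layer.
3. Apply Lemma 4 to the lane $\pi_{x,t}$.
4. Activate the agents of all $B_j$ with $j\in J_x$.

The twelve applications of Lemma 4 use successive intervals of 485 layers, all of which lie in layers at most $F_t-180$. At the end of the round we activate the remaining lower agents in any order.

**Lemma 5.** *In steps 2 and 4 every activated agent makes a planned purchase.*

*Proof.* We use induction over the turns. Thus (S) holds for the lane chosen last, and the network is clean above $F_t-180$. An option whose shadow misses $A$ has net gain at most $N$.

For a regular path which ends in a lower layer than it starts in, let its *excess* be its length minus the difference of the two layers. The excess equals the number of horizontal edges plus twice the number of upward edges.

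*Step 2.* Let $u=(h,y)$ with $h\in C_x$, and let $\delta=\delta_{x,t}$. For every $j\in J_{x,t}$, the path $u,(\kappa_x,y),(j,y),(\delta,y)$ can be continued downwards with excess 3. Hence, for every shortest path from $u$ to $A$, the regular initial part given by (S) has excess at most 3.

This part needs at least two horizontal edges to reach class $C_{x+2}$, so it has no upward edge. Regular horizontal edges join $\delta$ only to lanes in $J_{x,t}\cup C_{x+3}$, and reaching $\delta$ through $C_{x+3}$ takes four horizontal edges. So the last horizontal edge comes from $J_{x,t}$.

The first horizontal edge leaves lane $h$ in a layer at most $y$, where $h$ has no regular edge to $J_{x,t}$ yet. Thus there are exactly three horizontal edges, and the second one ends in $J_{x,t}$. We conclude:

- every $(j,y)$ with $j\in J_{x,t}$ is an option whose shadow contains $A$;
- every other option whose shadow meets $A$ lies below layer $y$.

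Next we show that an option $c$ below layer $y$ has no node of $B$ in its shadow. Otherwise, take a shortest path from $u$ to such a node with $c$ as its third node. Cut it off at the first node $(h',L)$ of layer $L$ after $c$. The resulting shortest path has length at most $L-y+d_H(h,h')\le L-y+5$. So it never goes below layer $y-2$, and it is a regular path of grid nodes. It contains a downward edge. If it has $k$ horizontal edges, then its length is at least $L-y+k+2$, which contradicts Lemma 3. Hence the net gain of $c$ is at most $|A|+M$.

The agents of lane $h$ have made at most $L$ planned purchases in this round. So some $j\in J_{x,t}$ has no regular edge to lane $h$. Let $w\in B_j$. Via the anchor $a_j$ we have $d((j,y),w)\le L-y+2$. We claim that $d(u,w)\ge L-y+4$.

A shorter path would be regular and have at most two edges which are not upward. Both must be horizontal, since $w$ is in class $C_{x+2}$. The second one leads from $C_{x+1}$ to a lane containing a neighbor of $w$, that is, to $a_j$ or to a station. The only such regular edges join $j$ and $a_j$. So the first horizontal edge joins $h$ and $j$, a contradiction.

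Thus the shadow of $(j,y)$ contains $A\cup B_j$. Its degree is at most $M$, so its net gain is at least $|A|+2M$. It follows that every option of maximum net gain is a planned purchase.

*Step 4.* Let $u\in B_j$ with $j\in J_x$, and let $\pi=\pi_{x,t}$. The neighbors of $u$ are $(a_j,L)$ and the nodes $(\pi_{x,t'},L)$ with $t'<t$. The path $u,(\pi_{x,t-1},L),(\pi,L)$ can be continued downwards with excess 1.

Any regular path from $u$ to lane $\pi$ with excess at most 1 has no upward edge and exactly one horizontal edge. This edge joins the lane of a neighbor of $u$ to $\pi$, and the only such regular edge is $\{(\pi_{x,t-1},L),(\pi,L)\}$. By (S), every shortest path from $u$ to $A$ therefore has $(\pi,L)$ as its third node. This option has net gain at least $|A|-N=3N$, and the shadows of all other options miss $A$. $\square$

*Proof of Theorem 4.* We first check that the network is clean above $F_t$ at the end of round $t$. Consider the turn of one of the remaining lower agents, and assume inductively that the network is clean above $F_t$. She has not yet bought an edge in this round, and planned purchases join upper agents. So each of her neighbors is a lower agent or lies in layer $F_t-1$. Hence her options lie in layers at most $F_t$, and the network stays clean above $F_t$.

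We can therefore run the scheme for $T$ rounds. Afterwards the network is clean above $F_T$, so its diameter is at least $L-F_T\in\Omega(T)$. By Lemma 5, every agent of $B$ has bought $T$ edges, each to a node with $|B|/6$ neighbors in $B$. So the total edge cost is in $\Omega(T|B|^2)=\Omega(Tn^2)$. This remains true in every continuation of the run.

It remains to bound $cost(Best(G_0))$. Starting from $G_0$, let $(\kappa_0,0)$ buy the nodes $(\kappa_0,2),\dots,(\kappa_0,L)$ one after another. Layer $L$ contains a copy of every horizontal edge, so each of these options has all of $B$ in its shadow. Each has degree at most $M<|B|$, so all these moves are improving.

The resulting network has $O(n)$ edges and thus edge cost $O(n^2)$. All distances within $A\cup B$ are in $O(1)$. Pairs involving a grid node contribute $O(MnL)=O(T^4n)\subseteq O(n^2)$ to the distance cost. Hence $cost(Best(G_0))\in O(n^2)$, and $\rho(G,G_0)\in\Omega(T)=\Omega(n^{1/5})$. $\square$

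## 4 Conclusion

In the deg2AOG, thorough agents with one turn per round transform every connected network into a small world in logarithmically many rounds. Their worst-case loss in social cost is $\Theta(\log^{3/2}n)$. Agents who buy only their best single edge can be distracted for polynomially many rounds and then lose a polynomial factor.

We leave two questions open. Our upper bounds apply to exact best responses, but the matching lower bound does not. An agent who best-responds can use edges bought earlier in the same round, so $o(\log n)$ rounds might suffice. Also, Theorem 4 changes the order between rounds, and we do not know whether a fixed round-robin order can be polynomially bad as well.

## References

[1] S. Behnezhad, L. Dhulipala, H. Esfandiari, J. Łącki, and V. Mirrokni. Near-optimal massively parallel graph connectivity. FOCS 2019. arXiv:1910.05385.

[2] D. Bilò, T. Friedrich, P. Lenzner, S. Lowski, and A. Melnichenko. Selfish creation of social networks. AAAI 2021. arXiv:2012.06203.

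[4] A. Chauhan, P. Lenzner, A. Melnichenko, and L. Molitor. Selfish network creation with non-uniform edge cost. SAGT 2017. arXiv:1706.10200.

[5] G. Christodoulou, V. S. Mirrokni, and A. Sidiropoulos. Convergence and approximation in potential games. STACS 2006.

[6] A. Cord-Landwehr and P. Lenzner. Network creation games: Think global – act local. MFCS 2015. arXiv:1506.02616.

[7] A. Fabrikant, A. Luthra, E. Maneva, C. H. Papadimitriou, and S. Shenker. On a network creation game. PODC 2003.

[8] A. Fanelli, M. Flammini, and L. Moscardelli. The speed of convergence in congestion games under best-response dynamics. ACM Transactions on Algorithms, 2012.

[9] A. Fanelli, L. Moscardelli, and A. Skopalik. On the impact of fair best response dynamics. arXiv:1104.5642.

[10] M. Feldman, Y. Snappir, and T. Tamir. The efficiency of best-response dynamics. arXiv:2002.11461.

[11] B. Haeupler, G. Pandurangan, D. Peleg, R. Rajaraman, and Z. Sun. Discovery through gossip. SPAA 2012. arXiv:1202.2092.

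[12] B. Kawald and P. Lenzner. On dynamics in selfish network creation. SPAA 2013. arXiv:1212.4797.

[13] S. C. Liu, R. E. Tarjan, and P. Zhong. Connected components on a PRAM in log diameter time. SPAA 2020.
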